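# Rounded *DD*-Classifier: Bayes Consistency and Sharp Rate Exponents for Unimodal Elliptical Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *DD*-classifier separates two samples by a polynomial in their depth-versus-depth plot. Li, Cuesta-Albertos and Liu proved that it is Bayes consistent for unimodal elliptical classes with equal priors that differ only in location. In every fixed dimension $d\ge2$, we allow arbitrary priors, scatter matrices and unimodal generators. To do so we let the degree grow and round the depths to a randomly shifted grid. The sample is not split. For bounded generators satisfying a tail condition, the excess misclassification rate with $N$ observations per class is $O(N^{-\gamma}\log^4N)$. Here $\gamma=\min\{1/3,2/(d+3)\}$ for half-space depth, $\gamma=1/(d+1)$ for simplicial depth and, under moment conditions, $\gamma=1/3$ for projection and Mahalanobis depth. These exponents are sharp in the worst case. No classifier improves on $1/3$, and no separating curve with at most $\sqrt N/\log^2N$ monotone pieces improves on the others. For half-space and simplicial depth, the main tool is a bound on the training error that holds for all distributions.

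Key words: Bayes consistency, classification, *DD*-plot, half-space depth, minimax rate, misclassification rates, simplicial depth, stability.

## 1 Introduction

Nonparametric classifiers are most needed when the classes differ in ways that cannot be specified in advance. The *DD*-classifier of Li, Cuesta-Albertos and Liu (2012) was designed for this situation. It represents each observation by its depths in the two training samples and separates the resulting planar points by the polynomial with the smallest training error. Their main theorem (Theorem 6 in the preprint version) shows that the misclassification rate converges to the Bayes risk for Mahalanobis, half-space, simplicial and projection depth. It assumes unimodal elliptical classes with the same generator, scatter matrix and prior. Under these assumptions the optimal curve is the diagonal, so the theorem does not cover the cases in which a curve has to be learned. It also gives no rate.

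Several consistency results are available for related procedures. Ghosh and Chaudhuri (2005) treated the maximum depth classifier in the location model. They, and later Dutta and Ghosh (2012), handled more general elliptical classes by combining depth with density estimation. Lange, Mosler and Mozharovskyi (2014) studied a variant of the *DD*-classifier for mirror symmetric classes, where the diagonal is again optimal. Gismondi, Rivieccio and Pandolfo (2026) proved consistency for directional data, assuming that their family of rules attains the Bayes error. Dutta, Sarkar and Ghosh (2016) and Ghosh et al. (2025) fitted additive logistic models to spatial depths and to Mahalanobis distances. Zabolotnii (2026) obtained Bayes optimality for such a model in an iterated limit. The depth-based nearest neighbor rule of Paindaveine and Van Bever (2015) is consistent far beyond elliptical classes, but it does not use the *DD*-plot. We know of no earlier work that determines how fast a curve learned in the *DD*-plot can approach the Bayes risk for general unimodal elliptical classes.

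In this paper we remove the three equality assumptions for all four depths. Under boundedness and tail conditions, we also find the worst-case rate up to a logarithmic factor. Our classifier differs from the original one in that its degree grows and its depths are rounded. With half-space depth it attains the minimax exponent exactly when $d\le3$, and with simplicial depth exactly when $d=2$. In higher dimensions the loss is caused by the plot itself, and it persists when the curve is chosen by an oracle. We also show that rounding is not needed for consistency if the generators are strictly decreasing and the classes do not share the same family of contours.

Section 2 reviews the depths and fixes notation. Section 3 defines the rounded classifier and describes the depths of elliptical distributions. Section 4 states the results, Section 5 discusses implementation, and Section 6 concludes. The Appendix contains the proofs.

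## 2 Background Material on Data Depth and *DD*-plot

Throughout, $d\ge2$. Let $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Y=(Y_1,\dots,Y_n)$ be independent samples from $F$ and $G$ on $\mathbb R^d$. Their empirical distributions are $F_m$ and $G_n$, the priors $\pi_1,\pi_2$ are known, and $N=\min(m,n)$. Writing $[x_0,\dots,x_k]$ for a convex hull, the four depths are

$$
\begin{aligned}
MhD_F(x)&=\{1+(x-\mu_F)'\Sigma_F^{-1}(x-\mu_F)\}^{-1},\\
HD_F(x)&=\inf\{F(H):H\text{ a closed half-space},\ x\in H\},\\
SD_F(x)&=P\{x\in[X_1,\dots,X_{d+1}]\},\\
PD_F(x)&=\Big\{1+\sup_{|u|=1}\frac{|u'x-\mathrm{Med}(u'X)|}{\mathrm{MAD}(u'X)}\Big\}^{-1}.
\end{aligned}
$$

Here $X\sim F$ has mean $\mu_F$ and covariance $\Sigma_F$. Finite second moments are assumed whenever Mahalanobis depth is used. The sample simplicial depth is the corresponding U-statistic, and the other sample depths are obtained by substituting $F_m$. All four are affine invariant (see Zuo and Serfling (2000)). We write $D$ for any of them.

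The *DD*-plot (Liu, Parelius and Singh (1999)) displays the pairs $(D_{F_m}(x),D_{G_n}(x))$. A function $r$ defines the rule $C_r$, which assigns $x$ to $G$ if $D_{G_n}(x)>r(D_{F_m}(x))$ and to $F$ otherwise. For a rule $C$, with $C=1$ meaning assignment to $G$, the misclassification rate and the training error are

$$
\Delta_N(C)=\pi_1F\{C=1\}+\pi_2G\{C=0\},\qquad
\hat\Delta_N(C)=\pi_1F_m\{C=1\}+\pi_2G_n\{C=0\}.
$$

The *DD*-classifier $\hat C_N$ of degree $k$ minimizes $\hat\Delta_N(C_r)$ over polynomials $r$ of degree at most $k$ with $r(0)=0$. If $F$ and $G$ have densities $f_1$ and $f_2$, the Bayes risk is $\Delta^*=\int\min(\pi_1f_1,\pi_2f_2)$.

**Definition 2.1.** A distribution is *unimodal elliptical* if its density is $|\Sigma|^{-1/2}h(\rho(x)^2)$, where $\rho(x)^2=(x-\mu)'\Sigma^{-1}(x-\mu)$ and $h$ is nonincreasing. Two such classes follow the *location model* if $h_1=h_2$, $\Sigma_1=\Sigma_2$ and $\pi_1=\pi_2$.

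**Definition 2.2.** For $M\ge2$, the class $\mathcal E(M)$ consists of the unimodal elliptical distributions with

$$
h\le M,\qquad P\{\rho(X)>Mt\}\le\tfrac12P\{\rho(X)>t\}\quad\text{for all }t\ge1 .
$$

For projection depth we also require $E\rho(X)^{1/2}\le M$, and for Mahalanobis depth $E\rho(X)^4\le M$.

The location and the positive definite scatter matrix are unrestricted. For suitable $M$, the displayed conditions hold for normal distributions, for every $t$ distribution including the Cauchy, and for every bounded nonincreasing generator with compact support.

We write $a\lesssim b$ if $a$ is at most a constant times $b$. Unless stated otherwise, the constant depends only on $d$ and, when $\mathcal E(M)$ is involved, on $M$. The open ball of radius $R$ about the origin is $B_R$.

## 3 Rounded *DD*-classifier

Put $L=\log N$, $\kappa=N^{-1/3}$, $\varepsilon=L^2/N$, and

$$
\omega(t)=\kappa t+\sqrt{\varepsilon t},\qquad
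\psi(t)=\int_0^t\frac{ds}{\omega(s)}=\frac2\kappa\log\Big(1+\kappa\sqrt{t/\varepsilon}\Big).
$$

Draw one uniform variable $U$ on $(0,1)$, independently of the data. The *level* of a depth value $t$ is $\ell(t)=\lfloor\psi(t)+U\rfloor$, and its *rounded value* $\underline t$ is the smallest nonnegative number with the same level. The levels of $[0,1]$ lie in $\{0,\dots,K\}$, where $K=\lceil\psi(1)\rceil\lesssim N^{1/3}L$.

The *rounded DD-classifier* $\tilde C_N$ of degree $k$ minimizes $\hat\Delta_N$ over the rules

$$
\text{assign $x$ to $G$}\iff \underline{D_{G_n}(x)}>r\big(\underline{D_{F_m}(x)}\big), \tag{3.1}
$$

where $r$ is a polynomial of degree at most $k$ with $r(0)=0$. By interpolation, degree $K$ allows every function on the grid that vanishes at $0$.

The term $\kappa t$ in the spacing $\omega$ gives a geometric grid, in the spirit of the histograms of Birgé (1987) for monotone densities. The term $\sqrt{\varepsilon t}$ keeps the grid coarser than the sampling error of half-space and simplicial depth.

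The accuracy of (3.1) depends on how fast the depth changes across the density contours. Transform a unimodal elliptical $F$ affinely into a spherical distribution with density $f(|x|)$. By Khinchine's representation, $X=R\,\Xi$, where $\Xi$ is uniform on $B_1$ and $R$ is independent of $\Xi$ with some law $\nu$. That is, for almost every $\rho$,

$$
f(\rho)=\int\frac{I_{\{\rho<R\}}}{\mathrm{vol}(B_R)}\,d\nu(R). \tag{3.2}
$$

Let $V(R)=\nu[R,\infty)$, and let $T(\rho)$ be the depth at radius $\rho$. Set

$$
b=(d+1)/2\ \text{ for half-space depth},\qquad b=d\ \text{ for simplicial depth}.
$$

**Proposition 1** *For each of the four depths, $T$ is absolutely continuous and nonincreasing, with $T'<0$ almost everywhere on $\{f>0\}$. If $F\in\mathcal E(M)$, then $X$ can be rescaled by a factor depending only on $d$ and $M$ so that $T(1)\gtrsim1$, $\int R^{-d}d\nu\lesssim1$ and, for $0<w\le1/2$,*

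$$
T((1-w)R)-T(R)\gtrsim w\min(R,1)^2\,T(R),\qquad R>0. \tag{3.3}
$$

*For half-space and simplicial depth we then also have*

$$
T((1-w)R)-T(R)\gtrsim\{wV(R)\}^b,\qquad R\ge1, \tag{3.4}
$$

*and the uniform distribution on $B_1$ has depth $\lesssim w^b$ at radius $1-w$.*

## 4 Properties of the Rounded *DD*-classifier

The training data determine both the plot and the curve, so the points of the plot are dependent. We control this dependence through the stability of the sample depth. Call $\mathbf X$ *regular* if the following two conditions hold.

(a) $\sup_x|\sqrt{D_{F_m}(x)}-\sqrt{D_F(x)}|\le\sqrt\varepsilon/2$.

(b) Replacing one observation by an arbitrary point changes $D_{F_m}$ by at most $\varepsilon$ everywhere.

**Lemma 2** *For half-space and simplicial depth and every $F$, $P\{\mathbf X\text{ is not regular}\}\lesssim N^{-4}$. For projection depth this holds for every unimodal elliptical $F$, with a constant that depends on $F$ and is uniform over $\mathcal E(M)$.*

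Define $\tau(t)=\min\{1,L\sqrt{\varepsilon/\omega(t)}\}$, with $\tau(0)=1$. For each $t>0$, $\tau(t)\to0$ as $N\to\infty$.

**Theorem 3** *Let $Z_N$ be the supremum of $|\hat\Delta_N(C)-\Delta_N(C)|$ over the rules (3.1), with $r$ an arbitrary function. For half-space and simplicial depth and all distributions $F$ and $G$,*

$$
EZ_N\lesssim L\sqrt{K/N}+\int\tau(D_F)\,dF+\int\tau(D_G)\,dG. \tag{4.1}
$$

*For projection and Mahalanobis depth, (4.1) holds for unimodal elliptical $F$ and $G$, with a constant that may depend on them and is uniform over $\mathcal E(M)$.*

Since $\tilde C_N$ minimizes the training error,

$$
\Delta_N(\tilde C_N)\le\min_C\Delta_N(C)+2Z_N, \tag{4.2}
$$

where the minimum is over the rules (3.1) of the given degree. A first consequence needs no ellipticity. Let $\Delta(r)$ be the misclassification rate of the population rule $I_{\{D_G>r(D_F)\}}$.

**Corollary 4** *Let $F$ and $G$ have arbitrary densities, and use half-space or simplicial depth with degree $K$. Then $\limsup_{N\to\infty}E\Delta_N(\tilde C_N)\le\Delta(r)$ for every continuous $r$ such that $r(0)=0$ and $\{D_G=r(D_F)\}$ is null under $F$ and $G$.*

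The next result concerns the original classifier, without rounding.

**Theorem 5** *Let $F$ and $G$ be elliptical with strictly decreasing generators and arbitrary priors. Suppose that $\mu_1\ne\mu_2$ or that $\Sigma_1$ and $\Sigma_2$ are not proportional. Let the degree $k_N$ tend to infinity, with $k_N=o(\sqrt N/\log N)$ for half-space, simplicial or projection depth, and sufficiently slowly for Mahalanobis depth. Then $E\Delta_N(\hat C_N)\to\Delta^*$. In the location model, $k_N\ge1$ can replace $k_N\to\infty$.*

We now come to the main result. Let

$$
\gamma=\begin{cases}
\min\{1/3,\ 2/(d+3)\}&\text{for half-space depth},\\
1/(d+1)&\text{for simplicial depth},\\
1/3&\text{for projection and Mahalanobis depth}.
\end{cases}
$$

**Theorem 6** *Let $F$ and $G$ be unimodal elliptical, with arbitrary generators, locations, scatter matrices and priors. Let $\tilde C_N$ be the rounded DD-classifier of degree $K$, based on any of the four depths.*

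*(i) As $N\to\infty$, $E\Delta_N(\tilde C_N)\to\Delta^*$.*

*(ii) If $F,G\in\mathcal E(M)$, then for all $N>d$,*

$$
E\Delta_N(\tilde C_N)-\Delta^*\lesssim N^{-\gamma}\log^4N .
$$

*In the location model, both statements hold for every degree $k\ge1$.*

The exponent $\gamma$ cannot be increased.

**Theorem 7** *Let $m=n=N$ and $\pi_1=\pi_2$, and let $M$ and $N$ be sufficiently large in terms of $d$.*

*(i) For every classifier $C$ computed from the data, there are $F,G\in\mathcal E(M)$ with $E\Delta_N(C)-\Delta^*\gtrsim N^{-1/3}$.*

*(ii) Use half-space depth with $d\ge4$ or simplicial depth with $d\ge3$. There are $F,G\in\mathcal E(M)$, depending on $N$, such that*

$$
E\Delta_N(C_r)-\Delta^*\gtrsim N^{-\gamma}
$$

*whenever $[0,1]$ can be divided into at most $\sqrt N/\log^2N$ intervals on each of which $r$ is monotone. The function $r$ may depend on the data and on $F$ and $G$.*

**Remark 8** Part (ii) covers the original *DD*-classifier of any degree up to $\sqrt N/\log^2N$, however the degree is selected. It also covers $\tilde C_N$. Indeed, these two sample depths take finitely many values, so (3.1) equals $C_r$ for a step function with at most $K+1$ steps. Thus the worst-case excess risk of $\tilde C_N$ is $N^{-\gamma}$ up to logarithms, for each depth and each $d\ge2$.

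**Remark 9** A familiar weakness of half-space and simplicial depth is that points outside both convex hulls are mapped to the origin (see Lange et al. (2014) and Hubert, Rousseeuw and Segaert (2017)). The errors counted in the proof of Theorem 7(ii) all occur where $D_{F_m}>0$. A separate rule for points at the origin therefore cannot improve the exponent.

## 5 Implementation of the Rounded *DD*-classifier

• **Minimization of the training error**

With degree $K$, the training error is a sum over the columns of the grid. The threshold in column $0$ is fixed by $r(0)=0$, and the other thresholds can be optimized one at a time. Once the depths are computed, sorting the points in each column gives an exact minimizer in $O((m+n)\log(m+n))$ operations. The coefficients of the polynomial are never needed.

• **The choice of grid and depth**

The grid depends only on $N$ and $U$. It does not involve $d$, $M$ or the depth. In terms of worst-case exponents, half-space depth is better than simplicial depth for $d\ge3$. Projection depth is better than both for $d\ge4$, under a moment of order $1/2$.

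## 6 Concluding Remarks

With rounded depths and growing degree, the *DD*-classifier is Bayes consistent for all unimodal elliptical pairs in dimension $d\ge2$, with second moments needed only for Mahalanobis depth. Over $\mathcal E(M)$ its worst-case exponent is $\gamma$. For half-space and simplicial depth, $\gamma=\min\{1/3,1/(b+1)\}$, where $b$ is the order at which the depth of a uniform ball vanishes at the boundary.

We have not optimized the logarithmic factor or the dependence of the constants on $d$. The bounds are worst-case, and faster convergence for a fixed pair is not excluded. For the unrounded polynomial classifier we prove consistency and the lower bound, but no matching upper bound.

## 7 Appendix

Risks and probabilities are at most $1$, so we may take $N$ large throughout. In particular, $\sqrt\varepsilon\le\kappa$ and $K\le N$.

**Proof of Proposition 1** Let $q(t)=P(|X|>t)$. For $F\in\mathcal E(M)$, choose $r_0$ with $M\,\mathrm{vol}(B_{r_0})=1/4$. Then $P(r_0<|X|\le M)\ge1/4$, so $f(r_0)\gtrsim1$. After multiplying $X$ by $4/r_0$ we have, with $A=M\max(1,4/r_0)$,

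$$
f\lesssim1,\qquad f\gtrsim1\text{ on }[0,4],\qquad q(At)\le q(t)/2\text{ for }t\ge1. \tag{7.1}
$$

The first bound and (3.2) give $\int R^{-d}d\nu\lesssim1$. Since $V(2t)/2\le q(t)\le V(t)$, we have $V(2A^2R)\le V(R)/2$ for $R\ge1$. Hence (3.2) gives

$$
f\gtrsim V(R)R^{-d}\ \text{ on }[0,R),\qquad R\ge1. \tag{7.2}
$$

All unit projections of $X$ have the same symmetric unimodal density $f_0$. Under (7.1), $f_0\lesssim\int R^{-1}d\nu\lesssim1$, and $f_0\gtrsim1$ on $[0,1]$.

*Projection and Mahalanobis depth.* Here $T(\rho)=1/(1+a\rho^j)$, with $j=1$ and $j=2$ respectively. Over $\mathcal E(M)$, the constant $a$ is bounded above and away from zero. The assertions follow from

$$
T((1-w)R)-T(R)\ge wT(R)\,aR^j/(1+aR^j).
$$

For the other two depths put $\lambda=-T'$. We shall show that, under (7.1) and for a constant $A'$,

$$
\begin{gathered}
\lambda(as)\le a^{d^2}\lambda(s)\quad(a\ge1),\qquad \lambda(s)\gtrsim s\quad(s\le1),\\
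T(R)\lesssim T(R)-T(A'R)\quad(R\ge1).
\end{gathered}\tag{7.3}
$$

The second bound gives (3.3) for $R<1$. For $R\ge1$, the other two give $T(R)\lesssim R\lambda(s)$ for all $s\in[R/2,R]$, and integration gives (3.3). The bound $T(1)\gtrsim1$ follows from (3.4) with $R=2$ and $w=1/2$.

*Half-space depth.* Here $\lambda=f_0$, which gives the first assertion of the proposition and the first two bounds in (7.3). The third follows from $q(2R)\lesssim T(R)\le q(R)$ and (7.1). A cap of height $w$ in $B_1$ has volume of order $w^b$. This gives the assertion about the uniform distribution and, with (7.2), it gives (3.4).

*Simplicial depth.* Monotonicity along rays is due to Liu (1990). For quantitative bounds we derive a formula for $T$.

The indicator that $x$ lies in a generic simplex is the number of exits minus the number of entries of the ray $\{ax:a\ge1\}$. The ray crosses the facet $[X_1,\dots,X_d]$ exactly when $x\in[0,X_1,\dots,X_d]$. The crossing is an exit if the remaining vertex is on the same side of the facet as the origin, and an entry otherwise. Let $p$ be the distance from the origin to the hyperplane of the facet, and let $W(p)=\int_{-p}^pf_0$. Integrating out the remaining vertex gives

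$$
T(|x|)=(d+1)\,E\big[W(p)\,I_{\{x\in[0,X_1,\dots,X_d]\}}\big].
$$

Let $Q(|x|)\ge T(|x|)$ be the same expression without $W(p)$.

Now average over the direction of $x$. An area element at a point $z$ of the facet subtends the solid angle $p|z|^{-d}dz$. The affine Blaschke–Petkantschin formula (Schneider and Weil (2008), Theorem 7.2.7) states that Lebesgue measure on $d$-tuples in $\mathbb R^d$ is a constant times $\mathrm{vol}_{d-1}[z_1,\dots,z_d]\,dz_1\cdots dz_d\,dp\,du$. Here $u$ is the unit normal of their hyperplane, and the $z_j\in\mathbb R^{d-1}$ are their coordinates in it. Writing $x=(p,y)\in(0,\infty)\times\mathbb R^{d-1}$, we obtain

$$
T(\rho)=c_d\int_{|x|\ge\rho}W(p)\,p\,|x|^{-d}\,\mathcal I(p,y)\,dp\,dy, \tag{7.4}
$$

where

$$
\mathcal I(p,y)=\int I_{\{y\in[z_1,\dots,z_d]\}}\,\mathrm{vol}_{d-1}[z_1,\dots,z_d]\prod_{j=1}^d f\Big(\sqrt{p^2+|z_j|^2}\Big)\,dz_j .
$$

The same formula without $W$ gives $Q$. The integrand is positive in the interior of the support of $F$, which proves the first assertion.

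For $a\ge1$, monotonicity of $f$ and $f_0$ gives $\mathcal I(ax)\le a^{d^2-1}\mathcal I(x)$ and $W(ap)\le aW(p)$. For $|x|\le1$, (7.1) gives $\mathcal I(x)\gtrsim1$ and $W(p)\gtrsim p$. In polar coordinates these yield the first two bounds in (7.3).

For the third bound, fix a unit vector $\theta$ and condition on the directions $\theta_j=X_j/|X_j|$. Write $\theta=\sum c_j\theta_j$. Then $\rho\theta\in[0,X_1,\dots,X_d]$ exactly when all $c_j\ge0$ and $\sum c_j/|X_j|\le1/\rho$. If all $c_j\ge0$, this event has conditional probability between $\prod q(d\rho c_j)$ and $\prod q(\rho c_j)$, and $\max c_j\ge1/d$. So (7.1) gives $Q(dA\rho)\le Q(\rho)/2$ for $\rho\ge1$. Therefore, for $R\ge1$,

$$
T(2R)\le2\{Q(2R)-Q(2dAR)\}=2c_d\int_{2R\le|x|\le2dAR}p|x|^{-d}\,\mathcal I(p,y)\,dp\,dy .
$$

On $\{p\ge1\}$ we can insert $W(p)\gtrsim1$. On $\{p<1\}$ we use

$$
f\big(\sqrt{p^2+|z|^2}\big)\lesssim f\big(\sqrt{(p+1)^2+|z|^2/4}\big),
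$$

which holds by monotonicity if $|z|\ge3$ and by (7.1) if $|z|<3$. It implies $\mathcal I(p,y)\lesssim\mathcal I(p+1,y/2)$. The map $(p,y)\mapsto(p+1,y/2)$ has constant Jacobian, changes $|x|$ by a factor between $1/2$ and $2$ on this region, and takes it into $\{p\ge1\}$. Hence $T(2R)\lesssim T(R)-T(4dAR)$. Adding $T(R)-T(2R)$ completes the proof of (7.3).

To prove (3.4), restrict (7.4) to

$$
(1-w)R\le|x|\le(1-w/2)R,\qquad R/8\le p\le R/4 .
$$

This region has volume $\gtrsim wR^d$. For $x$ in it, the section of $B_R$ at height $p$ is a ball of radius at least $R/2$, and $y$ is at distance at least $wR/4$ from its boundary. The tuples $z_2,\dots,z_d$ in the section with $\mathrm{vol}_{d-1}[y,z_2,\dots,z_d]\gtrsim R^{d-1}$ have measure $\gtrsim R^{(d-1)^2}$. For each such tuple, take

$$
z_1=y+\sum_{j\ge2}a_j(y-z_j),\qquad 0<a_j<w/(8d).
$$

These points lie in the section and fill a set of measure $\gtrsim(wR)^{d-1}$. Moreover, $[z_1,\dots,z_d]\supset[y,z_2,\dots,z_d]$. By (7.2), $\mathcal I(p,y)\gtrsim V(R)^dw^{d-1}/R$. Since $W(p)p|x|^{-d}\gtrsim R^{1-d}$ on the region, (3.4) follows.

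Finally, let $S_d$ be the function $T$ for the uniform distribution on $B_1\subset\mathbb R^d$, so that $S_1(s)=(1-s^2)/2$. Suppose that $S_{d-1}(s)\lesssim(1-s)^{d-1}$. With $a=\sqrt{1-p^2}$,

$$
\mathcal I(p,y)\lesssim a^{d^2-1}S_{d-1}(|y|/a)\lesssim a^{(d-1)^2}(1-|x|^2)^{d-1}.
$$

Then (7.4) gives $S_d(1-w)\lesssim w^d$, which completes the induction. ∎

**Proof of Lemma 2** Let $P_l$ be the empirical measure of $l$ independent draws from $P$, and consider a class of sets $H$ with shatter coefficient $\mathbb S$. The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) state that each of

$$
\sup_H\frac{P(H)-P_l(H)}{\sqrt{P(H)}}\qquad\text{and}\qquad\sup_H\frac{P_l(H)-P(H)}{\sqrt{P_l(H)}}
$$

exceeds $z$ with probability at most $4\mathbb S(2l)e^{-lz^2/4}$. Hence $Z=\sup_H|\sqrt{P_l(H)}-\sqrt{P(H)}|$ satisfies

$$
P(Z>z)\le8\mathbb S(2l)e^{-lz^2/4},\qquad Ee^{lZ^2/8}\le9\mathbb S(2l). \tag{7.5}
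$$

Applied to half-spaces, this gives (a) for half-space depth with the required probability.

For simplicial depth, apply (7.5) with $l=\lfloor m/(d+1)\rfloor$ to the sets of $(d+1)$-tuples whose convex hull contains $x$, for $x\in\mathbb R^d$. Their shatter coefficient is polynomial, because the facets of $l$ simplices cut $\mathbb R^d$ into polynomially many cells. A U-statistic is an average, over permutations of the sample, of means of $l$ independent terms (Hoeffding (1963)). The map $s\mapsto(\sqrt s-\sqrt t)^2$ is convex. By Jensen's inequality, the exponential moment bound therefore holds for the supremum in (a). Markov's inequality now gives (a) with the required probability, since $l\varepsilon\gtrsim L^2m/N$. For both depths, one replacement changes the depth by at most $(d+1)/m\le\varepsilon$, which is (b).

For projection depth, take $F$ spherical. Let $s_0<s_1$ be the quantiles of orders $1/2$ and $3/4$ of $|u'X|$. The numbers $s_0$, $s_1-s_0$ and $f_0(s_1)$ are positive. Over $\mathcal E(M)$ they are bounded away from zero and $s_1$ is bounded, because $f_0$ is uniformly bounded and the tails are uniformly small.

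Apply (7.5) to half-spaces and slabs, with $z$ a large multiple of $\sqrt{L/N}$. With probability $1-O(N^{-4})$, the following hold for all directions $u$:

- The sample median and MAD are within $O(\sqrt{L/N})$ of $0$ and $s_0$.
- Every subinterval of $[-s_1,s_1]$ whose length is a suitable multiple of $L/N$ contains at least five projected observations.

On this event, one replacement moves each median by $O(L/N)$. It then moves all but one of the absolute deviations by $O(L/N)$. These deviations have spacings $O(L/N)$ near $s_0$, so the MAD also moves by $O(L/N)$. When the MADs are bounded away from zero, changing all medians and MADs by $O(\delta)$ multiplies the depth by $1+O(\delta)$, uniformly in $x$. Since $L/N=o(\varepsilon)$, both (a) and (b) follow. ∎

**Proof of Theorem 3** In terms of levels, a rule (3.1) is a table $\chi(i,j)=I_{\{j>r_i\}}$ with $0\le i,j\le K$. There are at most $(K+2)^{K+1}$ tables. Both $\chi$ and its transpose have the following property.

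(P) On $i\ge1$, the function $\chi(i,j)-\chi(i-1,j)$ is a sum, with signs $\pm1$, of indicators of at most $K+1$ disjoint sets $\{i\}\times J$, where each $J$ is an interval of integers.

Indeed, for $\chi$ there is one interval for each $i$, and for the transpose there is at most one point for each $j$. We use only (P) and the number of tables. By symmetry, it is therefore enough to bound the mean of

$$
\sup_\chi\Big|\int\chi\big(\ell(D_{F_m}(x)),j(x)\big)\,d(F_m-F)(x)\Big|,\qquad j(x)=\ell(D_{G_n}(x)). \tag{7.6}
$$

Given $\mathbf Y$ and $U$, the function $j$ is fixed.

For Mahalanobis depth, the level of $x$ is found by comparing a quadratic polynomial in $x$ with $K$ fixed numbers. As the polynomial varies, $2m$ points have at most $(2mK)^{O(d^2)}$ patterns of levels. The Vapnik–Chervonenkis inequality bounds the mean of (7.6) by a multiple of $\sqrt{(KL+\log m)/m}\lesssim\sqrt{KL/N}$. We turn to the other three depths.

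*Step 1: comparison with the population depth.* If $D_{F_m}$ is replaced by $D_F$ in (7.6), Hoeffding's inequality and a union bound show that the mean is $\lesssim\sqrt{KL/N}$. It remains to treat the difference of the two integrands. Let $\Omega=\{x:\tau(D_F(x))<1\}$. The complement of $\Omega$ contributes at most $2F(\Omega^c)\le2\int\tau(D_F)\,dF$. Samples that are not regular contribute $O(N^{-4})$.

Put $u(x)=\psi(D_F(x))+U$, and define $u_{\mathbf S}$ in the same way from the depth in a sample $\mathbf S$. Let $s(x)=2\varepsilon/\omega(D_F(x))$, so that $L\sqrt s=\sqrt2\,\tau(D_F)$ on $\Omega$.

Suppose that $\mathbf S$ is regular and that $\mathbf S'$ differs from it in one observation. On $\Omega$ we have $D_F>16\varepsilon$, so both sample depths are at least $D_F/2$. Since $\omega(t)\ge\sqrt{\varepsilon t}$ and $\omega(t/2)\ge\omega(t)/2$,

$$
|u_{\mathbf S}-u|\le1,\qquad|u_{\mathbf S'}-u_{\mathbf S}|\le s\qquad\text{on }\Omega. \tag{7.7}
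$$

For $\alpha=(i,J)$, where $1\le i\le K$ and $J$ is a dyadic interval of levels, define

$$
\begin{aligned}
\Omega_\alpha&=\{x\in\Omega:|u(x)-i|\le1,\ j(x)\in J\},\\
\phi_\alpha(x;\mathbf S)&=I_{\Omega_\alpha}(x)\big(I_{\{u_{\mathbf S}(x)\ge i\}}-I_{\{u(x)\ge i\}}\big),\\
\mathcal N_\alpha(\mathbf S)&=\{x\in\Omega_\alpha:|u_{\mathbf S}(x)-i|\le s(x)\}.
\end{aligned}
$$

Telescope in $i$, and split the intervals in (P) into dyadic ones. For regular $\mathbf X$, the difference of the integrands on $\Omega$ is then $\sum_{\alpha\in\mathcal J_\chi}\pm\phi_\alpha(x;\mathbf X)$, where $\mathcal J_\chi$ indexes $O(KL)$ disjoint sets $\{i\}\times J$. By (7.7),

$$
|\phi_\alpha(\cdot\,;\mathbf S')-\phi_\alpha(\cdot\,;\mathbf S)|\le I_{\mathcal N_\alpha(\mathbf S)}. \tag{7.8}
$$

Let $\zeta(x)$ be the number of integers within $s(x)$ of $u_{\mathbf X}(x)$. Its mean over the random shift $U$ is $2s(x)$.

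*Step 2: a second moment bound.* We localize the covariance argument used for stable algorithms by Feldman and Vondrák (2018) and Bousquet, Klochkov and Zhivotovskiy (2020). Let $\mathbf X'$ be an independent copy of $\mathbf X$. Form $\mathbf X^k$ by replacing $X_k$ with $X'_k$, and form $\mathbf X^{kl}$ by also replacing $X_l$ with $X'_l$. Put

$$
\xi_k=\phi_\alpha(X_k;\mathbf X^k)-\int\phi_\alpha(\cdot\,;\mathbf X^k)\,dF,\qquad
\bar\xi_\alpha=\frac1m\sum_k\xi_k .
$$

For regular $\mathbf X$ and every $\chi$, (7.8) gives

$$
\sum_{\alpha\in\mathcal J_\chi}\Big|\int\phi_\alpha(\cdot\,;\mathbf X)\,d(F_m-F)-\bar\xi_\alpha\Big|\le\int_\Omega\zeta\,d(F_m+F).
$$

The right side has mean $4\int_\Omega s\,dF\lesssim\int\tau(D_F)\,dF$. It thus remains to bound $E\sup_\chi\sum_{\alpha\in\mathcal J_\chi}|\bar\xi_\alpha|$.

Let $E_0$ denote expectation given $\mathbf Y$ and $U$. For $k\ne l$, define $\xi_{kl}$ like $\xi_k$, with $\mathbf X^{kl}$ in place of $\mathbf X^k$. Both $\xi_k$ and $\xi_{kl}$ have mean zero in $X_k$, and $\xi_{lk}$ does not involve $X_k$. The same holds with $k$ and $l$ interchanged. Consequently,

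$$
E_0\xi_k\xi_l=E_0(\xi_k-\xi_{kl})(\xi_l-\xi_{lk}).
$$

If $\mathbf X^{kl}$ is regular and $\mathcal N=\mathcal N_\alpha(\mathbf X^{kl})$, then (7.8) gives $|\xi_k-\xi_{kl}|\le I_{\mathcal N}(X_k)+F(\mathcal N)$, and likewise for $l$. Now $X_k$, $X_l$ and $\mathbf X^{kl}$ are independent, and $E_0\xi_k^2\le F(\Omega_\alpha)$. With Lemma 2, we obtain

$$
E_0\bar\xi_\alpha^{\,2}\lesssim F(\Omega_\alpha)/N+E_0F(\mathcal N_\alpha(\mathbf X))^2+N^{-4}. \tag{7.9}
$$

*Step 3: uniformity in $\chi$.* Put

$$
v_\alpha=\int_{\Omega_\alpha}\sqrt s\,dF+(KN)^{-1/2},\qquad
\Theta=\int_\Omega\sqrt s\,dF+\sqrt{K/N}.
$$

Each $u(x)$ is within $1$ of at most three integers, and there are $O(L)$ dyadic scales. Hence $\sum_{\alpha\in\mathcal J_\chi}v_\alpha\lesssim L\Theta$ for every $\chi$, and the sum of $F(\Omega_\alpha)$ over all $\alpha$ is $O(L)$. By the Cauchy–Schwarz inequality,

$$
\sum_\alpha\frac{F(\mathcal N_\alpha(\mathbf X))^2}{v_\alpha}\le\sum_\alpha\int_{\mathcal N_\alpha(\mathbf X)}s^{-1/2}\,dF\lesssim L\int_\Omega\zeta s^{-1/2}\,dF .
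$$

The last integral has mean $2\int_\Omega\sqrt s\,dF$. There are $O(K^2)$ indices $\alpha$ in all, so (7.9) gives $E\sum_\alpha\bar\xi_\alpha^{\,2}/v_\alpha\lesssim L\Theta$. A second use of the Cauchy–Schwarz inequality yields

$$
E\sup_\chi\sum_{\alpha\in\mathcal J_\chi}|\bar\xi_\alpha|\lesssim(L\Theta)^{1/2}\Big(E\sum_\alpha\bar\xi_\alpha^{\,2}/v_\alpha\Big)^{1/2}\lesssim L\Theta .
$$

Since $L\Theta\lesssim\int\tau(D_F)\,dF+L\sqrt{K/N}$, this proves (4.1). ∎

**Proof of Corollary 4** For both depths, $D_F$ is positive at every Lebesgue density point of $\{f_1>0\}$, and hence $F$-almost surely. The same holds for $G$. By (4.1) and dominated convergence, $EZ_N\to0$.

The restriction of $r$ to the grid is a polynomial of degree at most $K$ through the origin. Rounding moves a depth by at most $\omega(1)\to0$, so by Lemma 2 the rounded sample depths converge uniformly in probability to $D_F$ and $D_G$. As $r$ is continuous and its graph is null, the expected misclassification rate of (3.1) with this $r$ tends to $\Delta(r)$. Now apply (4.2). ∎

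**Proof of Theorem 5** We first show that $(D_F,D_G)$ has a density under both classes. The following rank argument also appears in Zabolotnii (2026). Take $\mu_1=0$ and $\Sigma_1=I$. The gradients of $\rho_1^2$ and $\rho_2^2$ are multiples of $x$ and $\Sigma_2^{-1}(x-\mu_2)$. They are linearly dependent on an algebraic set, which is either null or all of $\mathbb R^d$. In the latter case, letting $|x|\to\infty$ shows that $\Sigma_2$ is scalar, and then $d\ge2$ forces $\mu_2=0$. This case is excluded. So $(\rho_1,\rho_2)$ has a density, and by Proposition 1 so does $(D_F,D_G)$.

Choose $\delta=\delta_N$ such that $\delta\sqrt N\to\infty$, $k_N\delta\to0$, and both sample depths are uniformly within $\delta$ of their limits with probability tending to one. By Lemma 2, $\delta=\sqrt\varepsilon$ works for half-space, simplicial and projection depth. For Mahalanobis depth, such a $\delta$ exists by the law of large numbers if $k_N$ grows slowly enough.

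Divide $[0,1]^2$ by a grid of mesh $\delta$. For a polynomial $r$ of degree at most $k_N$, call a cell *mixed* if it or one of its eight neighbors meets the graph of $r$. The graph has at most $k_N$ monotone arcs, so the mixed cells have total area $O(k_N\delta)$. By absolute continuity, their probability tends to zero uniformly in $r$. When the depths are within $\delta$ of their limits, the sample and population rules agree and are constant on each remaining cell. The sum over all cells of the absolute differences between empirical and true probabilities of $(D_F,D_G)$ has mean $O(1/(\delta\sqrt N))$. Therefore

$$
\sup_r\big\{|\hat\Delta_N(C_r)-\Delta(r)|+|\Delta_N(C_r)-\Delta(r)|\big\}\to0\quad\text{in probability}.
$$

It remains to show that $\inf_r\Delta(r)\to\Delta^*$. By Proposition 1, each density is a nondecreasing function of its depth. As observed by Li et al. (2012), the Bayes rule then has the form $I_{\{D_G>r_*(D_F)\}}$ for a monotone $r_*:[0,1]\to[0,1]$, apart from the null graph of $r_*$. Polynomials vanishing at $0$ are dense in $L^2[0,1]$, so some sequence of them converges to $r_*$ almost everywhere. Along this sequence, $\Delta(r)\to\Delta^*$ by dominated convergence. In the location model, $r(t)=t$ is already optimal. ∎

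**Proof of Theorem 6** By (4.2), we must bound the risk of the best rounded rule and $EZ_N$.

*Step 1: a good rounded rule.* Consider one class in spherical position, and suppose that

$$
\sup_x|\psi(D_{F_m}(x))-\psi(D_F(x))|\le a. \tag{7.10}
$$

Let $w(R)$ be the infimum of the $w\in(0,1/2]$ for which

$$
\psi\big(T((1-w)R)\big)-\psi(T(R))\ge2a+1, \tag{7.11}
$$

with $w(R)=1$ if there is none. Put $i(R)=\lfloor\psi(T(R))+U+a\rfloor+1$. By (7.10) and (7.11), up to null sets,

$$
B_{(1-w(R))R}\subset\{x:\ell(D_{F_m}(x))\ge i(R)\}\subset B_R .
$$

The function $\varphi(i)=\int I_{\{i(R)\le i\}}\mathrm{vol}(B_R)^{-1}d\nu(R)$ is nondecreasing, and $\varphi(0)=0$. By (3.2),

$$
\big\|f-\varphi(\ell(D_{F_m}))\big\|_1\le d\int w(R)\,d\nu(R).
$$

Do this for both classes and return to the original coordinates. We obtain approximations $\tilde f_1=\varphi_1(\ell(D_{F_m}))$ and $\tilde f_2=\varphi_2(\ell(D_{G_n}))$.

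In a column $i\ge1$, assign level $j$ to $G$ when $\pi_2\varphi_2(j)>\pi_1\varphi_1(i)$. In column $0$, assign it to $G$ when $j>0$. This is a rule (3.1) of degree at most $K$, and it always selects a class that maximizes $\pi_k\tilde f_k$. In the location model $\varphi_1=\varphi_2$, so $r(t)=t$ has the same property.

Wherever such a rule is not optimal, $|\pi_1f_1-\pi_2f_2|\le\sum_k\pi_k|f_k-\tilde f_k|$. Hence, when (7.10) holds for both classes,

$$
\min_C\Delta_N(C)-\Delta^*\le d\sum_{k=1}^2\int w_k(R)\,d\nu_k(R). \tag{7.12}
$$

For a regular sample, (7.10) holds with $a=1$. For Mahalanobis depth, small errors of size $\delta$ in the sample mean and covariance change $\log D$ uniformly by $O(\delta)$. Since $\omega(t)\ge\kappa t$, (7.10) then holds with $a=O(\delta/\kappa)$. With second moments, we can thus take $a=o(1/\kappa)$ with probability tending to one. Over $\mathcal E(M)$, Chebyshev's inequality with $\delta=\kappa$ gives a constant $a$ with probability $1-O(N^{-1/3})$.

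*Step 2: proof of (i).* By Proposition 1, $T((1-w)R)>T(R)$ for $\nu$-almost every $R$ and every $w$. Also $\psi'\ge1/(2\kappa)$ on $(0,1]$. Thus $w(R)\to0$, and the right side of (7.12) tends to zero by dominated convergence. Each depth is almost surely positive under its own class, so Theorem 3 gives $EZ_N\to0$. This proves (i).

*Step 3: the approximation rate.* Let $F,G\in\mathcal E(M)$, so that $a$ is a constant. Write $t=T(R)$ and $g=T((1-w)R)-t$. The left side of (7.11) is at least $g/\omega(t+g)$, and $\omega(t+g)\le\omega(t)+\kappa g+\sqrt{\varepsilon g}$. So, for a large constant $A_1$, (7.11) follows from

$$
g\ge A_1(\kappa t+\sqrt{\varepsilon t}+\varepsilon). \tag{7.13}
$$

In each case below we give a $w$, involving a large constant $A_2$, that satisfies (7.13) if $w\le1/2$. Whether or not $w\le1/2$, it follows that $w(R)\le2w$.

- For $R<1$, (3.3) gives $g\gtrsim wR^2$. Take $w=A_2\kappa/R^2$. As $d\ge2$, its integral over $R<1$ is $\lesssim\kappa\int R^{-d}d\nu\lesssim\kappa$.

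- For $R\ge1$ and projection or Mahalanobis depth, $g\gtrsim wt$. Take $w=A_2(\kappa+\sqrt{\varepsilon/t})$, and note that $w\le1/2$ implies $\varepsilon\le\sqrt{\varepsilon t}$. The moment conditions give $\int T(R)^{-1/2}d\nu\lesssim1$, so the integral of $w$ is $\lesssim\kappa$.

- For $R\ge1$ and half-space or simplicial depth, write $V=V(R)$. Then (3.3) and (3.4) give
$$
g\gtrsim wt+(wV)^b\gtrsim wt+\sqrt{t\,w^{b+1}V^b}+w^{b+1}V^b .
$$
Take $w=A_2\{\kappa+(\varepsilon/V^b)^{1/(b+1)}\}$. Since $\nu\{R:V(R)\le v\}\le v$, we have $\int V^{-b/(b+1)}d\nu\le b+1$. So the integral of $w$ is $\lesssim\kappa+\varepsilon^{1/(b+1)}$.

For every depth, the right side of (7.12) is therefore $\lesssim LN^{-\gamma}$.

*Step 4: the estimation rate.* Let $\beta=\min(1/2,1/b)$ for half-space and simplicial depth, and $\beta=1/2$ otherwise. In all cases $\gamma=\beta/(1+\beta)$. We claim that

$$
P\{D_F(X)\le t\}\lesssim t^\beta\log(e/t),\qquad0<t\le1. \tag{7.14}
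$$

For projection and Mahalanobis depth, this follows from $D_F(X)\ge T(R)$, the bound on $\int T^{-1/2}d\nu$, and Markov's inequality. For the other two depths, (3.4) and $T(1)\gtrsim1$ give

$$
D_F(X)=T(R|\Xi|)\gtrsim\{(1-|\Xi|)V(R)\}^b .
$$

Here $1-|\Xi|$ has a bounded density and is independent of $V(R)$, and $P\{V(R)\le v\}\le v$. This proves (7.14).

Next, $\tau(t)\le L\min\{(\varepsilon/t)^{1/4},(\varepsilon/(\kappa t))^{1/2}\}$. The product of this minimum with $t^\beta$ is a constant times a power of $t$ on each of $[\varepsilon,\varepsilon/\kappa^2]$ and $[\varepsilon/\kappa^2,1]$. Its values at the three endpoints are at most

$$
LN^{-\beta},\qquad LN^{-\beta/3-1/6},\qquad LN^{-1/3}.
$$

Each is at most $LN^{-\gamma}$. For the middle one, this is because

$$
\frac\beta3+\frac16-\frac\beta{1+\beta}=\frac{(1-2\beta)(1-\beta)}{6(1+\beta)}\ge0 .
$$

Split $[\varepsilon,1]$ into $O(L)$ dyadic intervals and use $\tau\le1$ on $[0,\varepsilon]$. Then (7.14) gives $\int\tau(D_F)\,dF\lesssim L^4N^{-\gamma}$, and the same holds for $G$. By Theorem 3, $EZ_N\lesssim L^4N^{-\gamma}$. Together with (4.2) and Steps 1 and 3, this proves (ii). ∎

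**Proof of Theorem 7** (i) We use Assouad's method in its usual form for monotone densities. Write $t=|x|^d$, and let $J$ be an even integer of order $N^{1/3}$. Let $G$ have density $f_2=c_0(1-t)_+$. For $\sigma\in\{-1,1\}^{J/2}$, let $F$ have density

$$
f_\sigma=f_2+\frac{c_0}{2\pi J}\sum_{j\le J/2}\sigma_j\sin(2\pi Jt)\,I_{\{j-1<Jt\le j\}}.
$$

Each $f_\sigma$ is nonincreasing in $t$, integrates to one, and belongs to $\mathcal E(M)$.

Changing $\sigma_j$ changes the density by $O(J^{-3})$ in $\chi^2$ divergence. The total variation distance between the two laws of the data is therefore bounded away from $1$. The two Bayes rules are opposite on the $j$th annulus. So the two excess risks of any fixed rule on that annulus add up to the integral of $\frac12|f_\sigma-f_2|$ over it, which is $\gtrsim J^{-2}$. Averaging over $\sigma$ and summing over $j$ gives an average excess risk $\gtrsim J^{-1}$.

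(ii) Here $b>2$ and $\gamma=1/(b+1)$. Put $w=N^{-\gamma}$ and $\eta=w^{b-1}$, so that

$$
\eta=o(w),\qquad w^b=\eta w=\sqrt{\eta/N}.
$$

Let $P_1$ and $P_2$ be the uniform distributions on $B_1$ and $B_2$. Take $G=(1-\eta)P_1+\eta P_2$, and let $F$ be uniform on the ball of radius $10$ about $5e_1$. Both belong to $\mathcal E(M)$. The Bayes rule assigns $B_1$ to $G$ and $B_2\setminus B_1$ to $F$, and $|f_1-f_2|\gtrsim1$ on $B_2$. It suffices to show that, with probability $\gtrsim1$, every admissible $C_r$ disagrees with the Bayes rule on a subset of $B_2$ of volume $\gtrsim w$.

For a small constant $\theta_0$ depending on $d$, define

$$
\begin{aligned}
\Gamma_+&=\{x:1<|x|<1+w,\ |x/|x|-e_2|<\theta_0\},\\
\Gamma_-&=\{x:1-w<|x|<1,\ |x/|x|+e_2|<\theta_0\}.
\end{aligned}
$$

We show that sampling noise in the component $\eta P_2$ can make most of the outer set $\Gamma_+$ deeper than most of the inner set $\Gamma_-$.

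*Step 1: a tilted distribution.* Let $a$ be a large constant, to be fixed in Step 3. Put $\delta=aw$ and

$$
G'=(1-\eta)P_1+\eta P_2',\qquad dP_2'(z)=(1+\delta\,\mathrm{sign}\,z_2)\,dP_2(z).
$$

Until $a$ is fixed, implied constants do not depend on it, and $N$ is large in terms of $a$. We claim that there is a number $t_0$ such that, when $\mathbf Y$ is drawn from $G'$,

$$
P\{D_{G_n}(x)\le t_0\}\lesssim1/a\ \ (x\in\Gamma_+),\qquad
P\{D_{G_n}(x)>t_0\}\lesssim1/a\ \ (x\in\Gamma_-). \tag{7.15}
$$

For half-space depth, let $H(s)=P_2\{z_1\ge s\}$ and $t_0=\eta H(1)$. Take $x\in\Gamma_+$ and a half-space $\{z:u'z\ge u'x\}$ with $|u|=1$. If $|u-e_2|\le1/10$, its intersection with $B_2$ lies in $\{z_2>0\}$, so its $P_2'$-probability is at least $(1+\delta)H(1+w)$. Otherwise $u'x\le1-c$ for a constant $c>0$, and its $P_2'$-probability is at least $(1-\delta)H(1-c)$. In both cases its $\eta P_2'$-measure exceeds $t_0$ by $\gtrsim a\eta w$.

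The mean uniform deviation over half-spaces of an empirical measure of $l$ points is $\lesssim l^{-1/2}$. Condition on the number of observations drawn from $P_2'$. It follows that their contribution to $G_n$ has mean uniform deviation $\lesssim\sqrt{\eta/N}=\eta w$ from $\eta P_2'$. Markov's inequality gives the first part of (7.15).

For $x\in\Gamma_-$, take $u=x/|x|$. The half-space has $G'$-probability at most $O(w^b)+\eta(1-\delta)H(1-w)$, which is below $t_0$ by $\gtrsim a\eta w$. Its empirical probability has variance $\lesssim\eta/N$. This gives the second part.

For simplicial depth, let $\Xi_1,\dots,\Xi_d$ be independent with law $P_1$, and put

$$
\begin{gathered}
g(x,z)=(d+1)P\{x\in[z,\Xi_1,\dots,\Xi_d]\},\\
H_0(x)=\int g(x,z)\,dP_2(z),\qquad H_1(x)=\int g(x,z)\,\mathrm{sign}\,z_2\,dP_2(z).
\end{gathered}
$$

Both $H_0$ and $H_1$ are Lipschitz, since a translation by $v$ changes each measure involved by $O(|v|)$ in total variation. The function $H_0$ is radial, and $H_0(e_2)>0$. Also $H_1(\pm e_2)=\pm H_0(e_2)$, because $g(\pm e_2,z)=0$ unless $\pm z_2\ge1$.

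Expand in $\eta$ and use the last assertion of Proposition 1. On $\Gamma_+\cup\Gamma_-$ this gives

$$
SD_{G'}(x)=\eta H_0(e_2)+\eta\delta H_1(x)+O(w^b+\eta w+\eta^2).
$$

With $t_0=\eta H_0(e_2)$ and $\theta_0$ small, we get $\pm(SD_{G'}-t_0)\gtrsim a\eta w$ on $\Gamma_\pm$. The sample depth is unbiased. By the representation used in Lemma 2, its variance is $\lesssim SD_{G'}(x)/N\lesssim\eta/N$. This proves (7.15).

*Step 2: return to $G$.* Call $x$ *exceptional* if $x\in\Gamma_+$ and $D_{G_n}(x)\le t_0$, or if $x\in\Gamma_-$ and $D_{G_n}(x)>t_0$. Let $\mathcal A$ be the event that the exceptional points have volume at most $A_3w/a$. For a suitable constant $A_3$, (7.15) and Markov's inequality show that $\mathcal A$ has probability at least $1/2$ under $G'$. Moreover,

$$
\int(dG'/dG)^2\,dG\le1+\eta\delta^2=1+a^2/N .
$$

By the Cauchy–Schwarz inequality, $\mathcal A$ has probability at least $e^{-a^2}/4$ under $G$.

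*Step 3: the other coordinate does not help.* The depth $D_F(x)$ is a function of $\varrho(x)=|x-5e_1|$. By Proposition 1, its derivative is bounded away from zero on $[3,7]$. Under normalized volume on $\Gamma_+$ and on $\Gamma_-$, the variable $\varrho$ has bounded densities, and both are bounded below on a fixed interval around $\sqrt{26}$. Hence $D_F$ has a bounded density on each of the two sets. In addition, there is a constant $c_1>0$ such that, for every Borel set $\Lambda$,

$$
\mathrm{vol}(\Gamma_+\cap\{D_F\in\Lambda\})+\mathrm{vol}(\Gamma_-\cap\{D_F\notin\Lambda\})\ge c_1w. \tag{7.16}
$$

Suppose that $\mathcal A$ occurs and that $\mathbf X$ is regular, so that $|D_{F_m}-D_F|\le\sqrt\varepsilon$. By independence, this has probability at least $e^{-a^2}/8$. For an admissible $r$, the set $\Lambda=\{t:r(t)\le t_0\}$ is a union of at most $\sqrt N/L^2$ intervals. Replacing $D_F$ by $D_{F_m}$ therefore changes the left side of (7.16) by $O(w\sqrt\varepsilon\sqrt N/L^2)=o(w)$.

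A nonexceptional point of $\Gamma_+$ with $D_{F_m}\in\Lambda$ is assigned to $G$. A nonexceptional point of $\Gamma_-$ with $D_{F_m}\notin\Lambda$ is assigned to $F$. Both assignments disagree with the Bayes rule. The disagreement thus has volume at least $(c_1-A_3/a-o(1))w$, simultaneously for all admissible $r$. Fixing a sufficiently large $a\ge2A_3/c_1$ completes the proof. ∎

## References

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, **15**, 1013–1022.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Proceedings of Machine Learning Research*, **125**, 610–626.

Dutta, S. and Ghosh, A. K. (2012). On robust classification using projection depth. *Annals of the Institute of Statistical Mathematics*, **64**, 657–676.

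Dutta, S., Sarkar, S. and Ghosh, A. K. (2016). Multi-scale classification using localized spatial depth. *Journal of Machine Learning Research*, **17**. arXiv:1504.03804.

Feldman, V. and Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. arXiv:1812.09859.

Ghosh, A., Ghosh, A. K., SahaRay, R. and Sarkar, S. (2025). Classification using global and local Mahalanobis distances. arXiv:2402.08283.

Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scandinavian Journal of Statistics*, **32**, 327–350.

Gismondi, G., Rivieccio, R. and Pandolfo, G. (2026). Local depth-based classification of directional data. arXiv:2602.19648.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Hubert, M., Rousseeuw, P. J. and Segaert, P. (2017). Multivariate and functional classification using depth and distance. *Advances in Data Analysis and Classification*, **11**, 445–466.

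Lange, T., Mosler, K. and Mozharovskyi, P. (2014). Fast nonparametric classification based on data depth. *Statistical Papers*, **55**, 49–69.

Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. *Journal of the American Statistical Association*, **107**, 737–753.

Liu, R. Y. (1990). On a notion of data depth based on random simplices. *Annals of Statistics*, **18**, 405–414.

Liu, R. Y., Parelius, J. M. and Singh, K. (1999). Multivariate analysis by data depth: descriptive statistics, graphics and inference. *Annals of Statistics*, **27**, 783–840.

Paindaveine, D. and Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. *Bernoulli*, **21**, 62–82.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.

Zabolotnii, S. (2026). Closed-form fractional radial links for elliptical Mahalanobis discriminant analysis. arXiv:2607.06089.

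Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Annals of Statistics*, **28**, 461–482.
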